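\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Var}{Var}

\title{A sharp approximation threshold for neural networks\\ on deeply nested spaces of probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nested multi-instance networks are universal approximators on tree-structured domains. This paper determines the accuracy at which that guarantee becomes unaffordable. On bags nested $k$ levels deep with binary leaves, the average leaf value alone predicts every $1$-Lipschitz function with error at most $1/4$. Averaging $w$ features at each level improves the optimal worst-case error only to
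\[
\frac14-\frac{(\ln 2)^2}{4\,(1-(\ln2)^2)}\cdot\frac{1+o(1)}{k-\log^* w}
\qquad\text{as } k-\log^*w\to\infty .
\]
The lower bound holds for all $w$. It is attained for $w\ge k^{3k}$, and up to the constant in the second term already for $w\geq 8$. Error $1/4-\delta$ therefore costs a tower of exponentials of height $k-(0.2311\ldots+o(1))/\delta$. A threshold of the same kind is identified for every compact space of leaves, and it is always approached by networks that flatten the tree.
\end{abstract}

\section{Motivation}

Documents in formats such as JSON contain lists whose items are again lists, and two documents with the same leaves can group them in different ways (see Figure~\ref{fig:json}). Multi-instance (MIL) networks \cite{zaheer,edwards,somol} process an unordered list, called a \emph{bag}, by averaging features of its items. Nesting this construction gives a model that can see the grouping. Pevn\'y and Kova\v{r}\'ik \cite{pk} represented bags by probability measures and proved that such networks approximate every continuous function, at every depth of nesting.

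\begin{figure}[h]
\centering
\texttt{[[[0,1]]]}\hspace{4em}\texttt{[[[0],[1]]]}\hspace{4em}\texttt{[[[0]],[[1]]]}
\caption{Three documents of depth three with the same distribution of leaves. Any two are at nested Wasserstein distance $1/2$, the largest value possible for equal distributions of leaves.}
\label{fig:json}
\end{figure}

The cheap alternative is to flatten the document and keep only the distribution of its leaves. A flat model is not universal, so \cite{pk} shows that nested networks eventually give a better guarantee. That theorem says nothing about size, however. It leaves open how large a nested network must be before its guarantee is noticeably better than that of a flat one.

This work answers the question for Lipschitz targets. For binary leaves, the flat model uses one feature and has error $1/4$. Any fixed improvement requires a tower of exponentials whose height is the depth minus a constant. Theorem~\ref{th:main} gives the exact shape of the transition, including its leading constant, and Theorem~\ref{th:general} locates the threshold for arbitrary leaves.

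That very small errors are expensive is to be expected, since each level of nesting roughly exponentiates covering numbers. The content of the present results is that there is no intermediate range of fixed errors: the tower starts exactly where the flat model stops. The constant in the transition comes from an extremal problem for martingales. It is solved in Section~\ref{sec:lower} by random conjunctions of biased bits, and shown optimal in Section~\ref{sec:upper} by an inequality of isoperimetric type.

\section{Notation and summary of relevant work}

\subsection{Nested spaces of probability measures}

For a compact metric space $(\X,d)$, let $\PP(\X)$ be the space of Borel probability measures with the Wasserstein metric
\[
d(p,p')=\min_\pi\int d(x,x')\dd\pi(x,x'),
\]
where $\pi$ runs over couplings of $p$ and $p'$. This space is compact and has the $w^\star$ topology used in \cite{pk}. Iterating gives the spaces $\PP^k(\X)$, whose elements are called \emph{documents} of depth $k$. All their metrics are denoted by $d$. Networks with Lipschitz layers are Lipschitz in this metric.

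The main example is $\T_k=\PP^k(\{0,1\})$ with $d(0,1)=1$. Since $\T_1$ is isometric to $[0,1]$, it also covers leaves in $[0,1]$ after shifting $k$ by one. The \emph{average leaf value} is defined by $m(x)=x$ on $\T_0$ and $m(p)=\int m\dd p$. Using the product coupling at every level gives
\begin{equation}\label{eq:indep}
d(p,p')\le m(p)+m(p')-2m(p)m(p').
\end{equation}

We write $[n]=\{1,\dots,n\}$, $\tow(0)=1$, $\tow(i+1)=2^{\tow(i)}$, and $\log^*w=\min\{i:\tow(i)\ge w\}$. Two constants are used throughout:
\[
L=\ln 2,\qquad \kappa=\frac{L^2}{4(1-L^2)}=0.2311\ldots
\]

\subsection{Multi-instance neural networks}

\begin{definition}
A network of \emph{pooling width} $w$ on $\PP^k(\X)$ is a map $\psi\circ h_k$, where $h_0(x)=x$,
\[
h_j(p)=\int\phi_j(h_{j-1}(x))\dd p(x)\in\real^w\qquad\text{for } p\in\PP^j(\X),
\]
and $\phi_1,\dots,\phi_k,\psi$ are continuous. Such a map, with values in any Euclidean space, is called \emph{$w$-computable}. The optimal error is
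\[
E_\X(k,w)=\sup_{F}\ \inf_{f}\ \|F-f\|_{\sup},
\]
where $F:\PP^k(\X)\to\real$ is $1$-Lipschitz and $f$ is $w$-computable. We abbreviate $E=E_{\{0,1\}}$.
\end{definition}

All layers may depend on the target $F$. By the Tietze theorem, it is enough to define each layer on the compact set of its possible inputs.

For $\X\subset\real^n$ and any continuous non-polynomial activation, each $\phi_j$ and $\psi$ can be approximated on compact sets using one hidden layer \cite{leshno}. Restricting to such layers gives the architecture of \cite{pk} and does not change $E_\X$. Lower bounds on $w$ are lower bounds on the number of neurons. The upper bounds below count only the averaged coordinates.

\begin{lemma}\label{lem:fibre}
Let $h$ be $w$-computable and $F$ continuous. If $|F(p)-F(p')|\le D$ whenever $h(p)=h(p')$, then $\inf_f\|F-f\|_{\sup}\le D/2$, where $f$ runs over $w$-computable functions.
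\end{lemma}
\begin{proof}
Fix $\eta>0$. By compactness there is $\rho>0$ such that $\|h(p)-h(p')\|\le\rho$ implies $|F(p)-F(p')|\le D+\eta$. Take a finite continuous partition of unity $(\theta_i)$ on the range of $h$ with supports of diameter at most $\rho$. Let $c_i$ be the midpoint between the infimum and supremum of $F$ on $\{\theta_i\circ h>0\}$. Then $\sum_i c_i\,\theta_i\circ h$ has error at most $(D+\eta)/2$.
\end{proof}

\section{The threshold theorem}

\begin{theorem}\label{th:main}
Write $R=k-\log^*w$. For every $\epsilon>0$ there is $R_0$ such that the following holds for all $k,w\ge1$.
\begin{enumerate}[(i)]
\item $E(k,1)\le \frac14$.
\item If $R\ge R_0$, then $E(k,w)\ge\frac14-\frac{\kappa+\epsilon}{R}$.
\item If $R\ge R_0$ and $w\ge k^{3k}$, then $E(k,w)\le\frac14-\frac{\kappa-\epsilon}{R}$.
\item $E(k,8)\le\frac14-\frac1{60k}$.
\end{enumerate}
\end{theorem}

When $w<k^{3k}$ and $k$ is large, we have $R\ge k/2$. Hence $\frac14-E(k,w)=\Theta(1/R)$ for all $w\ge 8$ and all large $R$. In particular, widths $8$ and $\tow(\lfloor k/2\rfloor)$ improve on $1/4$ by the same order of magnitude.

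\begin{corollary}[Cost of beating the flat model]\label{cor:width}
Let $W(k,\delta)$ be the least $w$ with $E(k,w)\le\frac14-\delta$. As $\delta\to0$, uniformly in $k\ge1/\delta$,
\[
\log^*W(k,\delta)=k-\frac{\kappa+o(1)}{\delta}.
\]
\end{corollary}
\begin{proof}
Fix $0<\epsilon<\kappa$ and let $\delta$ be small. Part (ii) excludes every $w$ with $R>(\kappa+\epsilon)/\delta$. For $R=\lfloor(\kappa-\epsilon)/\delta\rfloor\le k/4$, the width $\tow(k-R)$ is at least $k^{3k}$, and it suffices by (iii).
\end{proof}

Part (i) is immediate. The map $m$ is $1$-computable, and by \eqref{eq:indep} its fibres have diameter at most $2m(1-m)\le\frac12$, so Lemma~\ref{lem:fibre} applies. Part (ii) is proved in Section~\ref{sec:lower}, and parts (iii) and (iv) in Section~\ref{sec:upper}.

\section{Lower bound for nested probability spaces}\label{sec:lower}

The proof has two parts. The first turns a modest family of separated documents into a lower bound against networks of tower size, with almost no loss of distance. The second constructs the best such family in $\T_r$.

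\subsection{Amplifying separated families}

\begin{definition}
Let $0\le\gamma\le D$ and $D>0$. An \emph{$(N,D,\gamma)$-family} on $\Y$ consists of measures $\mu_1,\dots,\mu_N\in\PP(\Y)$ whose supports are at mutual distance at least $D$ and which satisfy $\iint d(x,y)\dd\mu_i(x)\dd\mu_i(y)\ge D-\gamma$.
\end{definition}

For example, $N$ points at mutual distance at least $D$ give an $(N,D,D)$-family of Dirac measures.

\begin{theorem}\label{th:amplify}
There is an absolute constant $q_0$ with the following property. Let $q\ge q_0$ be an integer, and suppose that $\PP^r(\X)$ carries a $(q^5,D,\gamma)$-family. If $k-\log^*w>r+20q^4$, then
\[
E_\X(k,w)\ge\tfrac12\left(D-\gamma q^{-5}-43Dq^{-16/3}\right).
\]
The bound is witnessed by a target of the form $F=d(\cdot,\mu)$ for a single document $\mu$.
\end{theorem}

The proof rests on the effect in Figure~\ref{fig:json}: choices made at different levels cannot be correlated by a coupling. Let $\iota(x)=\delta_x$, which is an isometric embedding. For $\nu\in\PP(\Y)$ and $1\le t\le n$, put
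\[
\nu^{[t]}=\iota^{n-t}\big((\iota^{t-1})_\#\nu\big)\in\PP^n(\Y),
\]
where $\#$ denotes the image measure. This document branches according to $\nu$ at level $t$ and has singleton bags at the other $n-1$ levels.

\begin{lemma}\label{lem:delay}
The distance between $\nu^{[t]}$ and $\mu^{[t']}$ is $d(\nu,\mu)$ if $t=t'$, and $\iint d(x,y)\dd\nu(x)\dd\mu(y)$ otherwise.
\end{lemma}
\begin{proof}
The first case holds because $\iota$ is an isometry. For $t>t'$ we have $\mu^{[t']}=\iota^{n-t}(\delta_z)$ with $z=\iota^{t-t'-1}((\iota^{t'-1})_\#\mu)$. A Dirac measure has only one coupling with any measure, so the distance is $\int d(\iota^{t-1}x,z)\dd\nu(x)$. For the same reason,
\[
d(\iota^{t-1}x,z)=d\big(\iota^{t'}x,(\iota^{t'-1})_\#\mu\big)=\int d(x,y)\dd\mu(y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:amplify}]
(a) \emph{Polynomial growth.} Suppose that $\Y$ carries an $(N,D',\gamma')$-family with $N=q^e$ and $5\le e\le24$. We claim that $\PP^{q^4}(\Y)$ contains $qN$ points at mutual distance at least
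\begin{equation}\label{eq:step}
D'-\gamma'\big(1/N+q^{-16/3}\big).
\end{equation}
Choose $q^4$ independent uniformly random partitions of $[N]$ into classes of size $q^3$. There are $qN$ classes in total. Two classes from different partitions meet in a hypergeometric number $Z$ of elements, with $\Ex Z=q^6/N\le q$. The Chernoff bound \cite[Theorems 2.1 and 2.10]{jlr} states that
\[
\Pr(Z\ge\Ex Z+y)\le\exp\left(-\frac{y^2}{2\Ex Z+2y/3}\right).
\]
For $y=q^{2/3}$ this is at most $\exp(-q^{1/3}/3)$, and there are at most $q^{50}$ pairs of classes. For large $q$ we can therefore fix partitions in which all these intersections have size at most $q^6/N+q^{2/3}$.

To a class $S$ of the $t$-th partition assign the point $\mu_S^{[t]}$, where $\mu_S=q^{-3}\sum_{i\in S}\mu_i$. By Lemma~\ref{lem:delay}, classes of one partition give points at distance at least $D'$. Classes $S,S'$ of different partitions give distance at least $D'-\gamma'|S\cap S'|/q^6$. This proves \eqref{eq:step}.

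Apply the claim to the given family, and then $19$ more times to the resulting points, viewed as Dirac measures. The first application loses at most $\gamma q^{-5}+Dq^{-16/3}$, and each later one at most $2Dq^{-16/3}$. We obtain $q^{25}$ points of $\PP^{r+20q^4}(\X)$ at mutual distance at least
\[
D_1=D-\gamma q^{-5}-40Dq^{-16/3}.
\]

(b) \emph{Tower growth.} Let $s\ge4$ be a power of two, and suppose that $\Y$ has $s^4$ points at mutual distance at least $D'$. Label them by $\mathbb F\times\mathbb F$, where $\mathbb F$ is the field with $s^2$ elements. Consider the uniform measures on graphs of polynomials of degree less than $s$. There are $s^{2s}\ge(2^s)^4$ of them. Two graphs share fewer than $s$ of their $s^2$ points, so these measures are at mutual distance at least $D'(1-1/s)$.

Start with a power of two $s_0\in[q^6,2q^6)$, so that $s_0^4\le q^{25}$, and put $s_{i+1}=2^{s_i}$. Repeat the construction $j=k-1-r-20q^4\ge\log^*w$ times. Since $\sum_i1/s_i\le2/s_0$, this gives $N=s_j^4$ points of $\PP^{k-1}(\X)$ at mutual distance at least $D_2=D_1(1-2/s_0)$. Moreover $s_j\ge\max(w,s_0)$, so $(w+1)/N\le1/s_0$.

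(c) \emph{Two documents with the same output.} Let $\mu$ be uniform on these $N$ points, and let $F=d(\cdot,\mu)$. Any network has the form $f(p)=\psi(\int\phi\dd p)$ with $\phi:\PP^{k-1}(\X)\to\real^w$. By Carath\'eodory's theorem, some probability measure $\nu$ on at most $w+1$ of the points has $\int\phi\dd\nu=\int\phi\dd\mu$. Then $f(\nu)=f(\mu)$, while
\[
F(\nu)-F(\mu)\ge D_2\left(1-\frac{w+1}{N}\right)\ge D_1-3Dq^{-6}.
\]
The error of $f$ at $\mu$ or at $\nu$ is at least half of this.
\end{proof}

\subsection{An optimal family of documents}

Documents like those in Figure~\ref{fig:json} would already give Theorem~\ref{th:main}(ii) with $1/4$ in place of $\kappa$. The optimal documents reveal their leaf value in several steps.

Let $\tau\in[0,\infty)^r$ satisfy $\sum_t\tau_t=L$, and write $u_t=e^{-\tau_t}\in[\frac12,1]$ and $a_t=e^{\tau_t}-1\in[0,1]$. Let $\mathbf 0$ denote the document of the appropriate depth with all leaves zero. Define
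\[
x_0=1,\qquad x_t=u_t\,\delta_{x_{t-1}}+(1-u_t)\,\delta_{\mathbf 0},\qquad x(\tau)=x_r\in\T_r .
\]
A random leaf of $x(\tau)$ is a conjunction of independent bits, one per level, and $m(x(\tau))=\prod_tu_t=\frac12$. A bar denotes the isometry that exchanges the leaves $0$ and $1$.

\begin{lemma}\label{lem:conj}
For two such vectors $\tau,\tau'$,
\begin{align*}
\tfrac12-d\big(x(\tau),x(\tau')\big)&=\tfrac12\Big[\prod_t\big(1+\min(a_t,a_t')\big)-1\Big],\\
\tfrac12-d\big(x(\tau),\overline{x(\tau')}\big)&=\tfrac12\Big[1-\prod_t(1-a_ta_t')\Big].
\end{align*}
In particular, both distances are at most $\frac12$, with equality if $\tau$ and $\tau'$ have disjoint supports.
\end{lemma}
\begin{proof}
Put
\[
A(x,y)=\tfrac12\big(m(x)+m(y)-d(x,y)\big),\qquad B(x,y)=\tfrac12\big(m(x)+m(y)-1+d(x,\bar y)\big).
\]
Both functions vanish when an argument is $\mathbf 0$, and both equal $1$ at the pair of leaves $(1,1)$. By the definition of $d$, we have $A(p,p')=\max_\pi\int A\dd\pi$ and $B(p,p')=\min_\pi\int B\dd\pi$. The mass that a coupling of $x_t$ and $x_t'$ gives to $(x_{t-1},x_{t-1}')$ ranges from $u_t+u_t'-1$ to $\min(u_t,u_t')$. Hence
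\[
A(x_r,x_r')=\prod_t\min(u_t,u_t'),\qquad B(x_r,x_r')=\prod_t(u_t+u_t'-1).
\]
Now use $\prod_tu_tu_t'=\frac14$, $\min(u,u')=uu'(1+\min(a,a'))$ and $u+u'-1=uu'(1-aa')$.
\end{proof}

The next lemma chooses how to split $L$ among the levels.

\begin{lemma}\label{lem:list}
Let $c=2L/(1-L^2)$. There is a random finite list of positive numbers with sum $L$ in which the expected number of entries greater than $y$ is $c\,(e^{-y}-L/2)$ for every $0\le y<L$.
\end{lemma}
\begin{proof}
The \emph{intensity} of a measure on lists is the integral of the counting measure of the entries. We need the intensity
\[
\Lambda=c\,e^{-y}\mathbf 1_{(0,L)}(y)\dd y+\tfrac c2(1-L)\,\delta_L .
\]
Since $\int y\dd\Lambda=c(1-L^2)/2=L$, any measure on lists with sum $L$ and intensity $\Lambda$ is automatically a probability measure. The atom is supplied by the list $(L)$. The decreasing density is a mixture of indicators of intervals $(0,z)$ with $z\le L$. It therefore suffices to obtain Lebesgue measure on $(0,z)$ as an intensity, measurably in $z$.

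Put $z_0=z$. While $z_i>0$, put $j_i=\lfloor L/z_i\rfloor$ and $z_{i+1}=L/j_i-z_i$. Then $0\le z_{i+1}<z_i/j_i$. Also $z_1<L/2$, because $z_1<z_0$ and $z_0+z_1\le L$. Thus $j_i\ge2$ for $i\ge1$, and the sequence reaches or tends to zero.

For $y\in(z_{i+1},z_i)$, take the list with $j_i$ copies of $y$ and $j_i$ copies of $z_i+z_{i+1}-y$. Its sum is $L$. Weighting these lists by $\mathrm dy/(2j_i)$ gives Lebesgue measure on $(z_{i+1},z_i)$ as the intensity. Summing over $i$ finishes the construction.
\end{proof}

\begin{lemma}\label{lem:average}
Place the entries of the list from Lemma~\ref{lem:list} at independent uniform levels in $[\ell]$, and let $\tau_t$ be the sum of the entries at level $t$. Let $X$ be $x(\tau)$ or $\overline{x(\tau)}$ according to a fair coin, and let $X'$ be an independent copy of $X$. Then $\gamma_\ell=\frac12-\Ex\, d(X,X')$ satisfies $\ell\gamma_\ell\to2\kappa$ as $\ell\to\infty$.
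\end{lemma}
\begin{proof}
Condition on the two lists $(y_i)_{i\le b}$ and $(y_j')_{j\le b'}$, and put $\alpha_i=e^{y_i}-1$ and $\alpha_j'=e^{y_j'}-1$. By Lemma~\ref{lem:conj}, the deficit $\frac12-d(X,X')$ lies in $[0,\frac12]$ and vanishes unless the lists share a level. Its conditional expectation, multiplied by $\ell$, is therefore at most $bb'/2$. This bound is integrable, since $b$ and $b'$ are independent with finite means.

For fixed lists, the probability that $y_i,y_j'$ is the only pair among the $b+b'$ entries to share a level is $1/\ell+O(\ell^{-2})$. On this event the deficit, averaged over the coins, is $\frac14(\min(\alpha_i,\alpha_j')+\alpha_i\alpha_j')$. The probability that two or more pairs share levels is $O(\ell^{-2})$. Dominated convergence gives
\[
\lim_{\ell\to\infty}\ell\gamma_\ell=\frac14\,\Ex\sum_{i,j}\big(\min(\alpha_i,\alpha_j')+\alpha_i\alpha_j'\big)
=\frac14\left[\int_0^1T^2+\Big(\int_0^1T\Big)^2\right],
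\]
where $T(z)=\Ex\,\#\{i:\alpha_i>z\}=c\,(\frac1{1+z}-\frac L2)$. We have $\int_0^1 T=cL/2$ and $\int_0^1 T^2=c^2(\frac12-\frac34L^2)$. The limit is $c^2(1-L^2)/8=2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Fix $\ell$ with $\ell\gamma_\ell\le2\kappa+\epsilon$. Let $q$ be the largest integer with $\ell q^5+20q^4<R$, so that $\ell q^5/R\to1$ as $R\to\infty$. Divide the levels of $\T_{\ell q^5}$ into $q^5$ blocks of length $\ell$. Let $\mu_i$ be the law of the document of Lemma~\ref{lem:average}, with $\tau$ placed in block $i$ and extended by zeros.

By Lemma~\ref{lem:conj}, these measures form a $(q^5,\frac12,\gamma_\ell)$-family. Theorem~\ref{th:amplify} gives
\[
E(k,w)\ge\frac14-\frac{\kappa+\epsilon/2}{\ell q^5}-11q^{-16/3},
\]
which is at least $\frac14-(\kappa+\epsilon)/R$ for large $R$.
\end{proof}

\section{Matching upper bound}\label{sec:upper}

Along a random path from the root to a leaf, the values of $m$ form a martingale ending in $\{0,1\}$. The features constructed here record at which levels this martingale moves, and how. Two documents with the same features can then be coupled better than independently.

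\subsection{The sharp constant}

\begin{theorem}\label{th:features}
Let $r\ge2$ and $n=r^2$. There is an $r^{3r}$-computable map $H:\T_r\to[0,1]^{n^r}$ such that
\[
d(p,p')\le\frac12-\frac{2\kappa}r+\frac{18}{r^2}+\|H(p)-H(p')\|_\infty .
\]
\end{theorem}

The proof uses the function
\[
V(u)=-\max(u,1-u)\,\ln\max(u,1-u),\qquad u\in[0,1].
\]
Its negative derivative $g=-V'$ equals $1+\ln u$ on $(\frac12,1]$ and satisfies $g(1-u)=-g(u)$. So $g$ increases from $-1$ to $1$, and $V$ is concave and $1$-Lipschitz. Furthermore,
\[
V(0)=V(1)=0,\qquad V(\tfrac12)=\tfrac L2,\qquad\int_0^1g=0,\qquad\int_0^1g^2=2\big[u+u\ln^2u\big]_{1/2}^1=1-L^2 .
\]

\begin{lemma}\label{lem:iso}
If $Z$ takes values in $[0,1]$ and has quantile function $Q$, then
\[
V(\Ex Z)\le\Ex V(Z)+\int_0^1g(u)Q(u)\dd u .
\]
\end{lemma}
\begin{proof}
By rounding and passing to the limit, we may assume that $Z$ has finitely many values. Fubini's theorem gives $\int gQ=\int_0^1V(\Pr(Z>z))\dd z$, so the right-hand side is concave in the law of $Z$. The laws on a fixed finite set with a fixed mean form a polytope whose vertices have at most two atoms. It suffices to treat these, and one atom gives equality.

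For atoms $a<b$ with $\Pr(Z=b)=u\in(0,1)$, the right-hand side is
\[
(1-u)V(a)+uV(b)+(b-a)V(u).
\]
With $u$ and $\Ex Z$ fixed, this is concave in $b-a$ and equals $V(\Ex Z)$ at $b-a=0$. We therefore only need the largest admissible value of $b-a$, at which $a=0$ or $b=1$. By the symmetry $Z\mapsto1-Z$, take $a=0$. The claim becomes
\begin{equation}\label{eq:submult}
V(ub)\le uV(b)+bV(u).
\end{equation}
The ratio $\rho(x)=V(x)/(-x\ln x)$ is non-decreasing on $(0,1)$. Indeed, it equals $1$ on $[\frac12,1)$, and on $(0,\frac12]$ it equals $\chi(1-x)/\chi(x)$ for the decreasing positive function
\[
\chi(x)=\frac{-\ln x}{1-x}=\int_0^1\frac{\mathrm dt}{1-t+tx}.
\]
Since $V(ub)=\rho(ub)\,[\,u(-b\ln b)+b(-u\ln u)\,]$, inequality \eqref{eq:submult} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:features}]
(a) \emph{Construction.} For $p\in\T_j$ with $j\le r$ we define a function $H(p):[n]^j\to[0,1]$ with $\Ex H(p)=m(p)$. Expectations of such functions refer to the uniform distribution on $[n]^j$. On leaves, $H(x)=x$.

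Let $\lambda_b(z)=\max(0,1-|nz-b|)$, for $b=0,\dots,n$, be the hat functions of mesh $1/n$. They sum to one on $[0,1]$. For $p\in\T_j$ with $j\ge 1$, the network computes the means
\[
\pi_b=\int\lambda_b(m(x))\dd p(x),\qquad A_b=\int\lambda_b(m(x))H(x)\dd p(x).
\]
They have $(n+1)(1+n^{j-1})\le4n^r\le r^{3r}$ coordinates in total. Divide $[0,1]$ into consecutive intervals $J_0,\dots,J_n$ of lengths $\pi_0,\dots,\pi_n$, and let $I_i=[\frac{i-1}n,\frac in]$. The measures
\[
\mathrm dp_i(x)=n\sum_{b:\,\pi_b>0}\frac{|I_i\cap J_b|}{\pi_b}\,\lambda_b(m(x))\dd p(x),\qquad i\in[n],
\]
are probability measures with average $p$. Set
\[
H(p)(i,\cdot)=\int H(x)\dd p_i(x)=n\sum_{b:\,\pi_b>0}|I_i\cap J_b|\,\frac{A_b}{\pi_b}.
\]
Then $\Ex H(p)=m(p)$. The $b$-th term is bounded by $n\pi_b$, so $H(p)$ is a continuous function of the computed means, including where some $\pi_b$ vanish. Thus $H$ is $r^{3r}$-computable.

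(b) \emph{Coupling.} Induction with the coupling $\frac1n\sum_ip_i\otimes p_i'$ gives
\[
d(p,p')\le\Ex\big[H(p)+H(p')-2H(p)H(p')\big].
\]
Put $s=|m(p)-\frac12|$. The identity $y+y'-2yy'=2y(1-y)+(y'-y)(1-2y)$ then yields
\begin{equation}\label{eq:var}
d(p,p')\le\tfrac12-2s^2-2\Var H(p)+\|H(p)-H(p')\|_\infty .
\end{equation}

(c) \emph{Variance.} Let $g_i=n\int_{I_i}g$ and $G_j(i_1,\dots,i_j)=g_{i_1}+\dots+g_{i_j}$. For $p\in\T_j$ put $\Gamma(p)=\Ex[H(p)G_j]$. Then $\Gamma$ vanishes on leaves, and
\[
\Gamma(p)=\frac1n\sum_ig_i\,m(p_i)+\int\Gamma\dd p .
\]
Let $Q$ be the quantile function of $Z=m(x)$ for $x\sim p$. Let $\widehat Q$ equal $b/n$ on $J_b$. This is the quantile function of the variable obtained by rounding $Z$ to $b/n$ with probability $\lambda_b(Z)$, so $|\widehat Q-Q|\le1/n$ almost everywhere. By the definition of $p_i$, we also have $|m(p_i)-n\int_{I_i}\widehat Q|\le1/n$. Since $|g|\le1$ and the oscillations of $g$ on the intervals $I_i$ sum to at most $2$,
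\[
\frac1n\sum_ig_i\,m(p_i)\ge\sum_ig_i\int_{I_i}Q-\frac2n\ge\int_0^1gQ-\frac4n .
\]
Lemma~\ref{lem:iso} and induction give $\Gamma(p)\ge V(m(p))-4j/n$. At $j=r$ we obtain $\Gamma(p)\ge L/2-s-4/r$, and hence
\[
\Gamma(p)^2\ge L^2/4+L\,(\Gamma(p)-L/2)\ge L^2/4-L\,(s+4/r).
\]
We have $\Ex G_r=0$ and $\Ex G_r^2\le r(1-L^2)$. The Cauchy--Schwarz inequality and $L/(1-L^2)<2$ give
\[
\Var H(p)\ge\frac{\Gamma(p)^2}{r(1-L^2)}\ge\frac\kappa r-\frac{2s}r-\frac8{r^2}.
\]
Substitute this into \eqref{eq:var} and use $4s/r-2s^2\le2/r^2$.
\end{proof}

The optimal network uses $H$ on the lowest levels and histograms on the remaining ones.

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Let $R$ be large and put $r=\lceil R+\sqrt R\,\rceil$. If $r>k$, then $R\le k<r$. In this case Theorem~\ref{th:features} at depth $k$ and Lemma~\ref{lem:fibre} give $E(k,w)\le\frac14-\kappa/k+9/k^2$, which suffices. Assume from now on that $r\le k$.

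An \emph{$(N,D)$-partition} of $\T_j$ is an $N$-computable map $\theta:\T_j\to[0,1]^N$ such that $\sum_i\theta_i=1$ and each set $\{\theta_i>0\}$ has diameter at most $D$. Products of hat functions of mesh $1/n$, applied to the coordinates of $H$, give an $(N_r,D_r)$-partition of $\T_r$ with
\[
n=r^2,\qquad N_r=(n+1)^{n^r},\qquad D_r=\tfrac12-2\kappa/r+20/r^2 .
\]

Given an $(N,D)$-partition of $\T_j$, compute $v(p)=\int\theta\dd p$ for $p\in\T_{j+1}$. For each $i$, match mass $\min(v_i(p),v_i(p'))$ between the measures $\theta_ip$ and $\theta_ip'$, and match the remaining mass arbitrarily. This shows that
\[
d(p,p')\le D+\tfrac12\|v(p)-v(p')\|_1 .
\]
Products of hat functions of mesh $N^{-2}$, applied to $v$, thus give an $(N',D+1/N)$-partition of $\T_{j+1}$ with $N'=(N^2+1)^N$. For large $N$ we have $N'\ge2N$ and $(N')^2\le2^{N^2}$.

After $k-r$ steps we obtain an $(N_k,D_k)$-partition of $\T_k$ with
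\[
D_k\le D_r+2/N_r,\qquad\log^*N_k\le k-r+\log^*(N_r^2)\le k-r+\log^*r+O(1).
\]
For large $R$ the last expression is less than $k-R=\log^*w$, so $N_k<w$. Lemma~\ref{lem:fibre} gives $E(k,w)\le\frac14-\kappa/r+11/r^2$, and $r/R\to1$.
\end{proof}

\subsection{Networks of constant width}

The map $H$ does not depend on the target. Features adapted to the target reach the same order of error with only eight coordinates.

\begin{proof}[Proof of Theorem~\ref{th:main}(iv)]
Define $\Phi:\T_j\to[0,\infty)^j$, starting from the empty vector on leaves, by
\[
\Phi(p)=\Big(\int\xi^2\dd p,\ \int(1-\xi^2)\,\Phi\dd p\Big),\qquad\xi(x)=m(x)-m(p).
\]
Couple $p$ and $p'$ using the density $1+\xi(x)\xi'(x')$ with respect to $p\otimes p'$. Under this coupling, $m(x)m(x')$ has mean $m(p)m(p')+\int\xi^2\dd p\int\xi'^2\dd p'$. The density is at least $(1-\xi^2)(1-\xi'^2)$, so induction gives
\begin{equation}\label{eq:kernel}
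d(p,p')\le m(p)+m(p')-2m(p)m(p')-2\langle\Phi(p),\Phi(p')\rangle .
\end{equation}
The coordinates of $\Phi(p)$ sum to at least $\frac45m(p)(1-m(p))$. This also follows by induction. For $z=m(x)(1-m(x))\le\frac14$ we have $\xi^2+\frac45(1-\xi^2)z\ge\frac45(\xi^2+z)$, and $\int(\xi^2+z)\dd p=m(p)(1-m(p))$.

Let $F$ be $1$-Lipschitz on $\T_k$ and put $\eta=1/(30k)$. Call a pair $(p,p')$ \emph{bad} if $m(p)=m(p')$ and $F(p)-F(p')\ge\frac12-\eta$. By \eqref{eq:indep}, a bad pair has $m(p)(1-m(p))\ge\frac7{30}$, so the coordinates of $\Phi(p)$ sum to at least $\frac{14}{75}$.

Consider the bad pairs with $m\ge\frac12$, if there are any. On this half of $\T_k$ the right-hand side of \eqref{eq:indep} is at most $\frac12$. For two such pairs $(p_1,p_1')$ and $(p_2,p_2')$,
\[
F(p_1)-F(p_2')\ge1-2\eta-\big(F(p_2)-F(p_1')\big)\ge\tfrac12-2\eta ,
\]
so \eqref{eq:kernel} gives $\langle\Phi(p_1),\Phi(p_2')\rangle\le\eta$. Let $v$ be the point of least Euclidean norm in the closed convex hull of all the vectors $\Phi(p_1)$. Every bad pair $(p,p')$ with $m\ge\frac12$ then satisfies
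\[
\langle v,\Phi(p)\rangle\ge\|v\|^2\ge\frac{(14/75)^2}k>\eta\ge\langle v,\Phi(p')\rangle .
\]
In the same way, a vector $v'$ separates the bad pairs with $m\le\frac12$. Hence $h=(m,\langle v,\Phi\rangle,\langle v',\Phi\rangle)$ separates every bad pair.

It remains to check that $h$ is $8$-computable. On $\T_j$, let $\zeta_j$ be the inner product of $\Phi$ with the last $j$ coordinates of $v$. Expanding $\xi^2$ shows that $\zeta_j(p)$ is a polynomial in the means of $m$, $m^2$, $\zeta_{j-1}$, $m\zeta_{j-1}$ and $m^2\zeta_{j-1}$. The vector $v'$ needs three more means. Lemma~\ref{lem:fibre} with $D=\frac12-\eta$ completes the proof.
\end{proof}

\section{Multi-instance learning and tree-structured data}

The threshold exists for every space of leaves. Its position is given by the maximal average distance
\[
M(\X)=\max_{\nu\in\PP(\X)}\iint d(x,y)\dd\nu(x)\dd\nu(y).
\]
Let $\beta(p)\in\PP(\X)$ be the law of a leaf reached by a random descent in $p$. A network is \emph{flat} if $\phi_2,\dots,\phi_k$ are identities, in which case it sees only $\beta(p)$.

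\begin{theorem}\label{th:general}
Let $\X$ be a compact metric space with at least two points, and let $\epsilon>0$.
\begin{enumerate}[(i)]
\item If $\X$ has an $\epsilon$-net of size $w$, then $E_\X(k,w)\le M(\X)/2+\epsilon$ for every $k$, even when only flat networks are allowed.
\item If $R=k-\log^*w$ is large enough in terms of $\epsilon$ alone, then $E_\X(k,w)\ge\frac{M(\X)}2\big(1-\frac{1+\epsilon}R\big)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Product couplings give $d(p,p')\le\iint d(x,y)\dd\beta(p)(x)\dd\beta(p')(y)$. Use the features $\int d(z,y)\dd\beta(p)(y)$ for $z$ in the net. As functions of $z$, these integrals are $1$-Lipschitz. If they agree for $p$ and $p'$ on the net, they differ by at most $2\epsilon$ on all of $\X$. Integrating against $\beta(p)$ gives $d(p,p')\le M(\X)+2\epsilon$. The construction in Lemma~\ref{lem:fibre} changes only $\psi$, so it yields a flat network.

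(ii) Let $\nu$ attain $M(\X)$, and let $q$ be the largest integer with $q^5+20q^4<R$. By Lemma~\ref{lem:delay}, the $q^5$ documents $\nu^{[t]}\in\PP^{q^5}(\X)$ are at mutual distance $M(\X)$. Apply Theorem~\ref{th:amplify} with $D=\gamma=M(\X)$.
\end{proof}

Every fixed error above $M(\X)/2$ is thus reached with width independent of the depth, and every fixed error below it requires width at least $\tow(k-O(1))$. The space $\X$ may itself be any of the tree-structured domains of \cite{pk}, with any compatible metric.

\begin{remark}[Other aggregation functions]
The lower bounds restrict only the aggregation at the root. They remain valid for models that compute at most $w$ scalar means there one after another, together with any number of maxima over the support, where each function being aggregated may depend on earlier results. This includes softmax attention with a query, which is a ratio of means. To see this, run the model on $\mu$ in step (c) of Theorem~\ref{th:amplify} and choose $\nu$ to match the means it used. The document $(1-\eta)\nu+\eta\mu$ has the same means and the same support as $\mu$, so it produces the same run. Now let $\eta\to0$.
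\end{remark}

\begin{remark}[Finite documents]
Documents made of finite, uniformly weighted bags with repetitions are dense in $\PP^k(\X)$. Restricting to them does not change $E_\X$. It does matter that bag sizes are unbounded, since the hard document $\mu$ has more than $w$ items at its root.
\end{remark}

\section{Related Work}

For a single level of pooling, Wagstaff et al.\ \cite{wagstaff} showed that latent dimension below the set size can leave a network no better than a constant in the worst case. That result is the closest in spirit to the threshold found here. Syed, Nambiar and Siegel \cite{syed} proved that universality on $n$ points of $\real^d$ needs dimension at least $d(n-1)$. Zweig and Bruna \cite{zweig} and Bhattacharyya \cite{bhatt} separate sum pooling from models with pairwise interactions. These bounds grow with the size or dimension of one bag and do not address nesting.

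Iterated transport metrics are used to study stability, universality and generalization of graph networks \cite{chuang,boker,rauchwerger}. The exponential size of a Wasserstein space relative to its base is quantified in \cite{kloeckner}, and the statistical cost of two levels is discussed in \cite{catalano}. Estimates of this kind concern small scales at a fixed depth. They do not locate the threshold, which lies at a scale comparable to the diameter.

The spaces $\PP^k(\X)$ form Vershik's \emph{tower of measures}, in which the average distance between two random points underlies the standardness criterion for filtrations \cite{vershik}. The metric is also an instance of the adapted Wasserstein distance \cite{bartl}. To our knowledge, neither the threshold nor the constant $\kappa$ appears in this literature.

Several tools are borrowed. Matching moments by Carath\'eodory's theorem is classical, and the polynomial graphs in Theorem~\ref{th:amplify} are the Reed--Solomon designs used in \cite{nw}. Lemma~\ref{lem:list} is related to complete mixability of monotone densities \cite{wang}. Theorem~\ref{th:features} discretizes a level-by-level quantile coupling of Knothe--Rosenblatt type, and the coupling in \eqref{eq:kernel} is of Sarmanov type. Induction from a two-point inequality follows the pattern of \cite{bobkov}, and similar approximate convexity inequalities appear in \cite{lev}. The quantity $M(\X)$ was studied by Bj\"orck \cite{bjorck}.

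\section{Conclusion}

This work has determined how far the universal approximation theorem for tree-structured domains can be strengthened by a bound on pooling width. As the depth grows, flat networks are asymptotically optimal for Lipschitz targets among all networks whose width is bounded by a tower of fixed height in the depth. For binary or unit-interval leaves, the gain from nesting is $(\kappa+o(1))/(k-\log^*w)$ once $w\ge k^{3k}$. A uniform guarantee that explains the benefit of deep nesting must therefore use more than Lipschitz continuity, for example a restriction on the documents or on the target.

Two questions remain open. For $8\le w<k^{3k}$ the gain is known only up to a constant factor. For general leaves, Theorem~\ref{th:general} gives the threshold but not the exact second-order term.

\end{document}
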